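# When can the power of a large-scale two-sample covariance test be estimated from the data?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Xue and Zhang compare the covariances of two samples of large-scale functional data through a studentized maximum. They approximate the power of the test by a bootstrap that takes the true covariance difference as an input. We determine how far this input can be dispensed with. We keep their sample size, growth and moment conditions, let the number $d$ of tested entries diverge, and bound every standardized difference by $\tau c_n$, where $\tau<1$ and $c_n\sim(2\log d)^{1/2}$. Suppose the entrywise statistics are weakly correlated, as they are for Gaussian scores with well-conditioned correlation matrices. Then the actual power can be estimated uniformly consistently if and only if $\tau\le 1/2$. For $\tau=1/2+\delta$, the asymptotic minimax risk has order $\{\delta\log(1/\delta)\}^{1/2}$. Some restriction on dependence is necessary. If each statistic may be correlated with $d^\gamma$ others, the threshold for $\tau$ tends to $\min(1/2,1-\gamma^{1/2})$ as the bound on the correlations decreases to zero. Under the original conditions alone, uniform consistency is impossible for every $\tau>0$.

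**Key words and phrases:** Covariance function; Functional data; Minimax lower bound; Multiplier bootstrap; Observed power; Phase transition.

## 1. Introduction

Large-scale functional data arise when many curves are recorded on each subject, as in electroencephalography. Two groups are often compared through their covariance functions, which describe the connectivity between recording sites. Such studies have few subjects and a great many covariance entries. Whatever the outcome of the test, it is natural to ask how likely a replication of the same size would be to reject. This probability is the power at the true, unknown distribution.

Xue, Xue and Zhang (to appear), hereafter XXZ, expand the curves in a fixed basis and calibrate a maximum statistic of the type studied by Cai, Liu and Xia (2013) with a multiplier bootstrap. They place no structural condition on the correlations. Their Theorem 2 shows that a second bootstrap approximates the power, provided that it is supplied with the true covariance difference. Earlier power approximations for specified alternatives include Beran (1986) and Xue and Yao (2020). In an application the difference is unknown, so the natural improvement of that theorem would be an estimator computed from the data alone.

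In fixed dimension, substituting the estimated effect gives the "observed power", whose defects are well known (Hoenig and Heisey, 2001). In high dimension, Wang (2026, Corollary 3.14) shows that the power of a two-sample mean test can be inestimable when large eigenvalues persist. Positive results exist for the average power of many tests at a fixed critical value (Faridani, 2026). They do not apply to a maximum test, whose power depends on a sum of $d$ vanishing tail probabilities that must be estimated with absolute error $o(1)$. To our knowledge, the range of alternatives over which this is possible has not been determined, even for independent Gaussian statistics.

We give three results, in terms of the ratio $\tau$ of the largest standardized difference to $c_n\sim(2\log d)^{1/2}$. First, under the conditions of XXZ and a weak correlation condition, the power can be estimated consistently whenever $\tau\le1/2$. The endpoint is included, and no sparsity of the difference is assumed. Second, no estimator is uniformly consistent when $\tau=1/2+\delta$, even for nearly independent Gaussian scores. Under the weak correlation condition, our upper and lower bounds both have order $\{\delta\log(1/\delta)\}^{1/2}$. Third, arbitrarily small fixed correlations among $d^\gamma$ of the statistics rule out uniform consistency once $\tau>1-\gamma^{1/2}$. Thus Theorem 2 of XXZ cannot dispense with the true difference while allowing arbitrary correlations.

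The value $1/2$ is familiar from sparse signal detection. It is the signal size at which the detection boundary changes form and the maximum test becomes optimal (Ingster, 1997; Donoho and Jin, 2004; Li and Fithian, 2020). For independent Gaussian statistics, the bare impossibility above $1/2$ is close to Ingster's analysis, and we use a truncated second moment calculation of that kind. Detection theory does not supply an estimator, however. An estimator must separate any two alternatives with different powers, each containing signals of many sizes. The sharp lower bound also requires a growing number of signal sizes as $\delta\downarrow0$. Our polynomial weights on counts follow the idea of Good and Toulmin (1956) and Wu and Yang (2019). The use of polynomials to build two competing priors is in the spirit of Cai and Low (2011).

Section 2 introduces the notation and the estimator, and states Theorems 1–3. Section 3 discusses what remains open. The auxiliary lemmas and all proofs are in the Supplementary Material that follows.

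## 2. Inference on the power

Consider two independent i.i.d. samples of $p_n$-dimensional functional data, with sizes $n_1$ and $n_2$, and put $n=n_1+n_2$. Each curve is represented by its first $s_n$ coefficients in a fixed orthonormal basis. As in the theory of XXZ, $s_n$ is nonrandom and the coefficients are observed without error. Subject $i$ of group $g\in\{1,2\}$ then has a score vector $\theta_{g,i}\in\mathbb R^q$, where $q=p_ns_n$. Write $\xi_{g,i}=\theta_{g,i}-E\theta_{g,i}$.

Index the $d=q(q+1)/2$ covariance entries by $a=(u,v)$, $u\le v$, and define
$$
\sigma_{g,a}=E(\xi_{g,iu}\xi_{g,iv}),\qquad \zeta_{g,ia}=\xi_{g,iu}\xi_{g,iv}-\sigma_{g,a},\qquad s_{g,a}=E\zeta_{g,ia}^2,\qquad \omega_a^2=\frac{s_{1,a}}{n_1}+\frac{s_{2,a}}{n_2}.
$$
A bar denotes an average within a group. A hat denotes the version in which each expectation is replaced by such an average. Put
$$
T_a=\frac{\hat\sigma_{1,a}-\hat\sigma_{2,a}}{\hat\omega_a},\qquad
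\mu_a=\frac{\sigma_{1,a}-\sigma_{2,a}}{\omega_a},\qquad
S_a=\frac{\bar\zeta_{1,a}-\bar\zeta_{2,a}}{\omega_a}.
$$
Thus $\mu$ is the standardized covariance difference, and $R=\operatorname{cov}(S)$ is the correlation matrix of the linearized statistics.

With independent standard normal multipliers $e_i$, let $c_B$ be the conditional $(1-\alpha)$th quantile of
$$
\max_a\hat\omega_a^{-1}\Big|n_1^{-1}\sum_{i\le n_1}e_i\hat\zeta_{1,ia}-n_2^{-1}\sum_{i\le n_2}e_{n_1+i}\hat\zeta_{2,ia}\Big|.
$$
The level $\alpha\in(0,1)$ is fixed. Our target is the power of the XXZ test under the law $P$ of the data,
$$
\pi(P)=P\big(\max_a|T_a|>c_B\big).
$$
Let $\bar\Phi$ be the standard normal survival function, and define $c=c_n$ by
$$
2d\,\bar\Phi(c)=\Lambda_0:=-\log(1-\alpha).
$$
Then $c^2\sim2\log d$. Under weak correlation, $c_B=c+o_P(1/c)$; see Lemma 3.

Our estimator uses the numbers of nearly significant entries,
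$$
N_k=\#\{a:|T_a|>c_B-k(\log4)/c_B\},\qquad k=0,1,\dots.
$$
The test rejects exactly when $N_0\ge1$. Write $\psi(w)=\{w\log(e/w)\}^{1/2}$, with $\psi(0)=0$. For a tuning parameter $w\in(0,1]$, choose a real polynomial $Q(y)=\sum_{k=0}^Jb_ky^k$ such that
$$
Q\le1+w\ \text{ on }[0,2],\qquad Q\ge1-2w\ \text{ on }[1-w,2],\qquad \sum_kb_k^2\le9\psi(w)^2. \tag{2.1}
$$
These constraints are convex and depend only on $w$. Lemma 5 shows that they are feasible. Define
$$
\hat\pi_w=\begin{cases}1-\exp\big\{-\big(\sum_{k=0}^Jb_k2^{-k}N_k\big)_+\big\},&N_0\le1/w,\\[2pt] 1,&N_0>1/w.\end{cases} \tag{2.2}
$$

Throughout, $K\ge4$, $\tau\in[0,1)$, $\rho\in(0,1)$ and $\gamma\in[0,1]$ are fixed.

**Theorem 1.** *Suppose that*

(A1) $\min(n_1,n_2)\ge n/K$;

(A2) $q\to\infty$ *and* $n^{-1}\log^9(nq)\to0$.

*Let $\mathcal P_n(\tau,\rho,\gamma)$ be the set of laws that satisfy $\max_a|\mu_a|\le\tau c$ and the following conditions:*

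(A3) *for all $g,u$, we have $\sigma_{g,(u,u)}>0$ and $E\exp\{\xi_{g,iu}^2/(K\sigma_{g,(u,u)})\}\le K$;*

(A4) *for all $g$ and $u\le v$, we have $s_{g,(u,v)}\ge K^{-1}\sigma_{g,(u,u)}\sigma_{g,(v,v)}$;*

(A5) *$|R_{ab}|\le\rho$ for $a\ne b$, and each row of $R$ has at most $d^\gamma$ off-diagonal entries larger than $(\log d)^{-2}$ in absolute value.*

*Assume that*
$$
\gamma<(1-\tau)^2\,\frac{1-\rho}{1+\rho}. \tag{2.3}
$$
*Then, for every $w\in(0,1]$ and with $C_\alpha=3+6\Lambda_0^{-1/2}$,*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(\tau,\rho,\gamma)}E_P\{\hat\pi_w-\pi(P)\}_+\le C_\alpha\psi(w).
$$
*If also $\tau\le(1+w)/2$, the same bound holds for $E_P|\hat\pi_w-\pi(P)|$.*

By a diagonal argument, we may let $w=w_n$ decrease to zero sufficiently slowly. Under (2.3), the resulting estimator is uniformly consistent on $\mathcal P_n(\tau\wedge\frac12,\rho,\gamma)$. On the whole of $\mathcal P_n(\tau,\rho,\gamma)$, it asymptotically does not overstate the power.

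Apart from $q\to\infty$, conditions (A1)–(A4) follow from those of XXZ. They involve no eigenvalue decay or square-integrability requirement. Condition (A5) is additional.

To see its scope, take Gaussian scores whose two correlation matrices have eigenvalues in $[1/M,M]$. For $\xi\sim N(0,\Gamma)$ and symmetric $A$, we have $\operatorname{var}(\xi'A\xi)=2\operatorname{tr}(A\Gamma A\Gamma)$. Hence the correlation matrix $R_g$ of $\zeta_{g,i}$ has eigenvalues in $[1/(2M^2),2M^2]$. So does $R$, because $R=D_1R_1D_1+D_2R_2D_2$ for diagonal matrices with $D_1^2+D_2^2=I$. In particular, each row of $R$ has sum of squares at most $4M^4$. For large $n$, (A5) therefore holds with $\rho=1-1/(2M^2)$ and any $\gamma>0$, so (2.3) can be met for every $\tau<1$.

The following heuristic explains the threshold. Each increase of $k$ by one multiplies the chance that an entry with $|\mu_a|=xc$ is counted by about $4^{1-x}$. The standard deviation of the count of null entries is multiplied by $2$. Signals that contribute a constant to the power thus keep pace with the noise exactly when $x\le1/2$.

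To state the lower bounds, define
$$
\mathcal M_n(\tau,\rho,\gamma)=\inf_{\hat\pi}\ \sup_{P\in\mathcal P_n(\tau,\rho,\gamma)}E_P|\hat\pi-\pi(P)|,
$$
where the infimum is over all estimators based on the complete curves of both samples.

**Theorem 2.** *Assume (A1) and (A2). There is a constant $C'_\alpha>0$, depending only on $\alpha$, such that for all $\delta\in(0,1/2)$ and all $\rho,\gamma$,*
$$
\liminf_{n\to\infty}\mathcal M_n(1/2+\delta,\rho,\gamma)\ge C'_\alpha\psi(\delta).
$$
*The bound remains true for the subclass of centered Gaussian scores whose covariance matrices are within $O(c/\sqrt n)$ of the identity in operator norm.*

Apply Theorem 1 with $w=2\delta$ above the threshold, and let $w\downarrow0$ at or below it. Together with Theorem 2, this shows that under (A1), (A2) and (2.3), with $\delta=(\tau-1/2)_+$,
$$
C'_\alpha\,\psi(\delta)\le\liminf_{n\to\infty}\mathcal M_n(\tau,\rho,\gamma)\le\limsup_{n\to\infty}\mathcal M_n(\tau,\rho,\gamma)\le\sqrt2\,C_\alpha\,\psi(\delta). \tag{2.4}
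$$
The next theorem shows that the factor $(1-\tau)^2$ in (2.3) cannot be increased.

**Theorem 3.** *Assume (A1) and (A2). If $\gamma>(1-\tau)^2$, then for every $\rho\in(0,1)$,*
$$
\liminf_{n\to\infty}\mathcal M_n(\tau,\rho,\gamma)>0.
$$
*This remains true for the subclass of centered Gaussian scores.*

Let $\tau^*(\rho,\gamma)$ be the supremum of the $\tau$ for which $\mathcal M_n(\tau,\rho,\gamma)\to0$, with $\sup\emptyset=0$. Theorems 1–3 give
$$
\min\Big\{\frac12,\ 1-\Big(\gamma\,\frac{1+\rho}{1-\rho}\Big)^{1/2}\Big\}\le\tau^*(\rho,\gamma)\le\min\Big\{\frac12,\ 1-\gamma^{1/2}\Big\}. \tag{2.5}
$$
The two sides agree when $\gamma\le(1-\rho)/\{4(1+\rho)\}$, and for every $\gamma$ in the limit $\rho\downarrow0$. Taking $\gamma=1$ shows that (A1)–(A4) alone allow uniform consistency for no $\tau>0$.

The problem is unchanged if a score is multiplied by the same positive constant in both groups. Assuming that the score variances decay would therefore remove neither lower bound.

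## 3. Discussion

Under weak correlation, (2.4) determines exactly when the true difference can be removed from the power assessment of XXZ. It also gives the unavoidable error beyond that range, up to constants depending on $\alpha$.

The limits are taken with $\tau$ fixed. We give no convergence rate for $\tau\le1/2$ and report no numerical study. The approximation is of extreme value type and may be slow, so the choice of $w$ in finite samples needs further work. The exact threshold in (2.5) for fixed $\rho$ and large $\gamma$ is open. We have also kept the exponent in (A2), although sharper Gaussian approximations are now available (Chernozhukov et al., 2026).

## Supplementary Material

Conditions (A1) and (A2) are in force throughout. Put $\ell=\log(nq)$, so that $c^2=O(\ell)$, and let $Z\sim N(0,R)$. Limits are taken along arbitrary sequences of laws satisfying the stated conditions, and hence are uniform over those laws.

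### S1. Auxiliary lemmas

Suppose that $x_a:=|\mu_a|/c\le\tau$ for all $a$. Define
$$
\lambda_a(t)=P(|\mu_a+Z_a|>c-t/c),\qquad \lambda_a=\lambda_a(0),\qquad \Lambda=\sum_a\lambda_a .
$$
Uniformly in $a$ and in bounded $t$,
$$
\lambda_a(t)=\lambda_ae^{(1-x_a)t}\{1+o(1)\},\qquad 2\bar\Phi(c)\le\lambda_a\le d^{-(1-\tau)^2+o(1)}. \tag{S.1}
$$
Indeed, by Mills' ratio, lowering the threshold by $t/c$ multiplies the two tails $\bar\Phi((1\mp x_a)c)$ by $e^{(1\mp x_a)t}\{1+o(1)\}$. If $x_a\le1/c$, these factors are asymptotically equal. Otherwise the smaller tail is at most $e^{-2x_ac^2}\le e^{-2c}$ times the larger. The bounds on $\lambda_a$ hold because it increases with $|\mu_a|$. In particular, $\Lambda\ge\Lambda_0$.

Given the data, the bootstrap statistic is the maximum absolute coordinate of a centered Gaussian vector with unit variances. Denote its correlation matrix by $\hat R$.

**Lemma 1.** *Assume (A3), (A4) and $\max_a|\mu_a|\le c$. Then $P(S\in B)-P(Z\in B)\to0$ uniformly over rectangles $B\subset\mathbb R^d$. Moreover,*
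$$
\max_{a,b}|\hat R_{ab}-R_{ab}|=o_P(\ell^{-2}),\qquad \max_a|T_a-\mu_a-S_a|=o_P(1/c).
$$

*Proof.* We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Suppose independent centered vectors $X_i\in\mathbb R^d$ have uniformly bounded coordinatewise sub-exponential norms and $n^{-1}\sum_iEX_{ia}^2=1$. Then the rectangle probabilities of $n^{-1/2}\sum_iX_i$ differ from those of the Gaussian vector with the same covariance by $O[\{\log^7(dn)/n\}^{1/6}]$. By (A1), (A3) and (A4), this applies to the summands $\pm\sqrt n\,\zeta_{g,ia}/(n_g\omega_a)$. The first claim follows, and so does $\max_a|S_a|=O_P(c)$.

Within one group, let $W_i$ be a product of $h\le4$ centered and standardized scores of subject $i$. By (A3), $\|W_i\|_{L^\ell}\le C\ell^{h/2}$. The Marcinkiewicz–Zygmund inequality gives $\|\bar W-EW\|_{L^\ell}\le C\ell^{(h+1)/2}n^{-1/2}$. There are at most $e^{4\ell}$ such products, so
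$$
\max_W|\bar W-EW|=O_P(\ell^{(h+1)/2}n^{-1/2})=o_P(\ell^{-2}). \tag{S.2}
$$
After standardization, $n_g^{-1}\sum_i\hat\zeta_{g,ia}\hat\zeta_{g,ib}$ is a fixed polynomial in these sample moments. By (A4), it differs from $E(\zeta_{g,ia}\zeta_{g,ib})$ by $o_P(\ell^{-2})(s_{g,a}s_{g,b})^{1/2}$, uniformly in $a,b$. Since $\sum_g(s_{g,a}s_{g,b})^{1/2}/n_g\le\omega_a\omega_b$, we obtain $\max_a|\hat\omega_a/\omega_a-1|=o_P(\ell^{-2})$ and the claim about $\hat R$.

Finally, $\hat\sigma_{g,a}-\sigma_{g,a}=\bar\zeta_{g,a}-\bar\xi_{g,u}\bar\xi_{g,v}$. Using (S.2) with $h=1$,
$$
\max_a|T_a-\mu_a-S_a|=O_P(\ell^2n^{-1/2})+o_P(c\ell^{-2})=o_P(1/c).\qquad\square
$$

The next lemma is the normal comparison argument of Leadbetter, Lindgren and Rootzén (1983), with unequal thresholds.

**Lemma 2.** *Assume (2.3) and $\max_a|\mu_a|\le\tau c$. Let $R$ be any correlation matrix satisfying (A5) with $2(\log d)^{-2}$ in place of $(\log d)^{-2}$. Fix $H>0$. Uniformly over $|t_a|\le H$ and sets $A$ with $\sum_{a\in A}\lambda_a\le H$,*
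$$
P\big(|\mu_a+Z_a|\le c-t_a/c\ \text{ for all }a\in A\big)=\prod_{a\in A}\{1-\lambda_a(t_a)\}+o(1).
$$

*Proof.* Put $y_a=\exp\{-(c-H/c-|\mu_a|)^2/2\}$. By Mills' ratio,
$$
\sum_{a\in A}y_a=O(c),\qquad \max_ay_a\le d^{-(1-\tau)^2+o(1)}.
$$
The derivative of a Gaussian rectangle probability with respect to one correlation is bounded in absolute value by the sum of the corresponding bivariate density at the four corners. At correlation $r$, that density at $(z,z')$ is at most $\{2\pi(1-r^2)^{1/2}\}^{-1}\exp[-(z^2+z'^2)/\{2(1+|r|)\}]$. Interpolating linearly from $I$ to $R$, we bound the error by
$$
C_\rho\sum_{a\ne b\in A}|R_{ab}|\,(y_ay_b)^{1/(1+|R_{ab}|)}.
$$
If $|R_{ab}|\le2(\log d)^{-2}$, the last factor is at most $y_ay_be^{c^2|R_{ab}|}\le2y_ay_b$. These pairs contribute $O\{c^2/(\log d)^2\}=o(1)$. By the arithmetic–geometric mean inequality, the other pairs contribute at most
$$
C_\rho d^\gamma\sum_{a\in A}y_a^{2/(1+\rho)}\le O(c)\,d^{\gamma-(1-\tau)^2(1-\rho)/(1+\rho)+o(1)}=o(1).\qquad\square
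$$

**Lemma 3.** *Assume (A3)–(A5), $\max_a|\mu_a|\le c$ and $\gamma<(1-\rho)/(1+\rho)$. Then $c_B=c+o_P(1/c)$.*

*Proof.* By Lemma 1, with probability tending to one, Lemma 2 applies to $\hat R$ with zero means, $\tau=0$ and a slightly larger $\rho$. By (S.1), the bootstrap distribution function at $c-t/c$ converges in probability to $\exp(-\Lambda_0e^t)$ for each $t$. This limit is strictly decreasing and equals $1-\alpha$ at $t=0$. $\square$

Let $\nu_n$ be the measure on $[0,\tau]$ obtained by placing mass $\lambda_a$ at $x_a$ for each $a$. Let $\mathcal N$ be a Poisson process of unit rate.

**Lemma 4.** *Assume (2.3), and take a sequence of laws in $\mathcal P_n(\tau,\rho,\gamma)$.*

(i) *If $\nu_n$ converges weakly to a finite measure $\nu$, then for each fixed $J$,*
$$
(N_0,\dots,N_J)\ \Rightarrow\ \big(\mathcal N(m_0),\dots,\mathcal N(m_J)\big),\qquad m_k=\int4^{k(1-x)}\,\nu(dx).
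$$

(ii) *If $\Lambda\to\infty$, then $N_0\to\infty$ in probability.*

*Consequently, $\pi(P)=1-e^{-\Lambda}+o(1)$ uniformly on $\mathcal P_n(\tau,\rho,\gamma)$.*

*Proof.* (i) Put $N(t)=\#\{a:|\mu_a+S_a|>c-t/c\}$ and $m(t)=\int e^{(1-x)t}\nu(dx)$. Fix real numbers $t_1<\dots<t_r$ and $z_1,\dots,z_r\ge0$. Define
$$
\varphi(y)=\exp\Big[-\sum_jz_j1\{y>c-t_j/c\}\Big].
$$
We express its products as mixtures of rectangle indicators; a related device appears in Chernozhukov et al. (2026). We have $\varphi(y)=P(y\le\chi)$ for a random variable $\chi$ with values in $\{c-t_1/c,\dots,c-t_r/c,\infty\}$. Let $\chi_a$ be independent copies, independent of the data. Conditioning on them and applying Lemmas 1 and 2 gives
$$
E\exp\Big\{-\sum_jz_jN(t_j)\Big\}=P(|\mu_a+S_a|\le\chi_a\text{ for all }a)=\prod_aE\varphi(|\mu_a+Z_a|)+o(1).
$$
By (S.1), $\max_a\lambda_a(t_r)\to0$ and $\sum_a\lambda_a(t_j)\to m(t_j)$. With $m(t_0):=0$, the product therefore converges to
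$$
\exp\Big[-\sum_j\{m(t_j)-m(t_{j-1})\}\{1-e^{-(z_j+\dots+z_r)}\}\Big].
$$
This is the Laplace transform of $(\mathcal N(m(t_j)))_{j\le r}$, so $(N(t_j))_{j\le r}$ converges in law to that vector.

For fixed $\epsilon>0$, Lemmas 1 and 3 show that, with probability tending to one,
$$
N(k\log4-\epsilon)\le N_k\le N(k\log4+\epsilon),\qquad k\le J.
$$
The limiting probability that the two bounds differ is at most $m(k\log4+\epsilon)-m(k\log4-\epsilon)$. Letting $\epsilon\downarrow0$ proves (i).

(ii) The proof of (i) applies to the counts over any subset of entries. Since $\max_a\lambda_a\to0$, for every $H$ we can choose subsets with $\sum\lambda_a\to H$. Passing to weakly convergent subsequences shows that $N_0$ dominates a count converging in law to Poisson$(H)$. Now let $H\to\infty$.

Every sequence has a subsequence of type (i) or (ii), and $\pi(P)=P(N_0\ge1)$. This proves the last claim. $\square$

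**Lemma 5.** *For every $w\in(0,1]$, a polynomial satisfying (2.1) exists.*

*Proof.* Let $r=\lceil\log_2(2/w)\rceil\le2\log(e/w)$. On the closed unit disk $\mathbb D$, define
$$
B(z)=\frac{1-z}{1+w-z},\qquad f(z)=1-B(z)^r,
$$
and extend $f$ by the value $1$ on $[1,2]$. Then $0\le f\le1$ on $[0,2]$, and $f\ge1-2^{-r}\ge1-w$ on $[1-w,2]$.

On $\mathbb D$ we have $|B|\le1$ and $|1-B(z)|\le w/|1-z|$. Hence $|f(e^{it})|\le\min\{2,\pi rw/(2|t|)\}$ for $|t|\le\pi$, and
$$
\frac1{2\pi}\int_{-\pi}^{\pi}|f(e^{it})|^2\,dt\le2rw\le4\psi(w)^2.
$$
The compact set $\mathbb D\cup[1,2]$ has connected complement, and $f$ is continuous on it and holomorphic in its interior. By Mergelyan's theorem (Rudin, 1987, Theorem 20.5), some polynomial $Q$ is within $w$ of $f$ on this set. Averaging $Q(z)$ with $\overline{Q(\bar z)}$ makes the coefficients real and preserves this bound. Parseval's identity gives $(\sum_kb_k^2)^{1/2}\le2\psi(w)+w\le3\psi(w)$. $\square$

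**Lemma 6.** *Let $\delta\in(0,1/2)$ and $\kappa>0$. Put $k=1+\lfloor\log(1/\delta)/\log100\rfloor$ and $h=\delta/(2k)$. There are real numbers $w_1,\dots,w_k$ such that*
$$
\sum_r|w_r|\le\kappa,\qquad \int_0^\infty\Big(\sum_rw_re^{-rht}\Big)^2dt\le\kappa^2,\qquad \sum_rw_r\ge\frac{\kappa\psi(\delta)}5 .
$$

*Proof.* The shifted Legendre polynomials $L_j(y)=\sum_{i\le j}(-1)^{i+j}\binom ji\binom{j+i}iy^i$ are orthogonal on $[0,1]$. They satisfy $L_j(1)=1$ and $\int_0^1L_j^2=1/(2j+1)$. The absolute values of their coefficients sum to at most $\sum_i\binom ji2^{j+i}=6^j$.

Thus $G=\sum_{j<k}(2j+1)L_j$ has $G(1)=\int_0^1G^2=k^2$, and its absolute coefficient sum is at most $k^26^{k-1}$. Define the weights by
$$
\sum_{r=1}^kw_ry^r=\kappa h^{1/2}k^{-1}\,yG(y).
$$
Since $k^{1/2}\le(5/3)^{k-1}$,
$$
\sum_r|w_r|\le\kappa(\delta k/2)^{1/2}6^{k-1}\le\kappa\delta^{1/2}10^{k-1}\le\kappa.
$$
The substitution $y=e^{-ht}$ turns the integral into $\kappa^2k^{-2}\int_0^1yG(y)^2dy\le\kappa^2$. Finally, $\sum_rw_r=\kappa(\delta k/2)^{1/2}$. This is at least $\kappa\psi(\delta)/5$, because $k\ge\log(1/\delta)/\log100$ and $\log(1/\delta)\ge0.4\log(e/\delta)$. $\square$

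### S2. Proofs of the theorems

**Proof of Theorem 1.** Take a sequence of laws along which the limit superior is attained. By passing to a subsequence, we may assume that case (i) or case (ii) of Lemma 4 holds. In case (ii), $\pi(P)\to1$ and $P(\hat\pi_w=1)\to1$, so the risk tends to zero.

In case (i), write $\Lambda=\nu([0,\tau])\ge\Lambda_0$ for the limiting mass, so that $\pi(P)\to1-e^{-\Lambda}$. The estimator is a bounded function of finitely many integer counts. Its limiting risk can therefore be computed with $\mathcal N(m_k)$ in place of $N_k$.

Let $Y=\sum_kb_k2^{-k}\mathcal N(m_k)$. Then
$$
EY=\int Q(2^{1-2x})\,\nu(dx).
$$
By (2.1), $EY/\Lambda\le1+w$. If $\tau\le(1+w)/2$, then $2^{1-2x}\ge2^{-w}\ge1-w$ on $[0,\tau]$, and so $|EY/\Lambda-1|\le2w$.

Since $\operatorname{cov}\{\mathcal N(m_k),\mathcal N(m_l)\}=m_{k\wedge l}\le4^{k\wedge l}\Lambda$,
$$
\operatorname{var}(Y)\le\Lambda\sum_{k,l}|b_kb_l|2^{-|k-l|}\le3\Lambda\sum_kb_k^2\le27\Lambda\psi(w)^2.
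$$
Hence $E|Y-EY|/\Lambda\le6\Lambda_0^{-1/2}\psi(w)$.

The error $e^{-\Lambda}-e^{-y_+}$ has the sign of $y-\Lambda$, and its absolute value is at most $|y/\Lambda-1|$. This is clear for $y<0$. It follows from convexity for $0\le y\le\Lambda$, and from $e^{-\Lambda}\le1/\Lambda$ for $y>\Lambda$.

The second case in (2.2) adds at most $e^{-\Lambda}P\{\mathcal N(\Lambda)>1/w\}\le w\Lambda e^{-\Lambda}\le w$ to either risk. Under its stated condition, each limiting risk is therefore at most $3w+6\Lambda_0^{-1/2}\psi(w)\le C_\alpha\psi(w)$. $\square$

In the two remaining proofs, all basis coefficients beyond $s_n$ are zero, so the curves carry the same information as the scores. Gaussian scores satisfy (A3) and (A4) because $K\ge4$. We may assume that estimators take values in $[0,1]$. We use the elementary bound
$$
E_+|\hat\pi-\pi_+|+E_-|\hat\pi-\pi_-|\ge|\pi_+-\pi_-|\,\{1-\operatorname{TV}(P_+,P_-)\}, \tag{S.3}
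$$
valid for any two laws $P_\pm$ and numbers $\pi_\pm$. We also use the Gaussian identity
$$
\operatorname{cov}(\xi_u\xi_v,\xi_{u'}\xi_{v'})=\sigma_{uu'}\sigma_{vv'}+\sigma_{uv'}\sigma_{vu'}. \tag{S.4}
$$

**Proof of Theorem 2.**

*Step 1: two priors.* Apply Lemma 6 with $\kappa=\min(1,\Lambda_0^{1/2})/16$. The numbers $k$, $h$ and $w_r$ do not depend on $n$. Put $m=\lfloor q/2\rfloor$ and
$$
x_r=\frac12+rh,\qquad \epsilon_r=\frac{w_r}{m^2\,\bar\Phi((1-x_r)c)},\qquad \bar\epsilon=\sum_r|\epsilon_r|.
$$
Note that $1/2<x_r\le(1+\delta)/2$. Since $d\sim2m^2$,
$$
m^2\bar\Phi(c)\to\Lambda_0/4,\qquad m^3\bar\epsilon^{\,2}\le m^{-1+4(1/2-h)^2+o(1)}\to0. \tag{S.5}
$$
Let $\beta_1=\{n_2/(nn_1)\}^{1/2}$ and $\beta_2=-\{n_1/(nn_2)\}^{1/2}$. Then
$$
n_1\beta_1^2+n_2\beta_2^2=1,\qquad \beta_1-\beta_2=(n_1^{-1}+n_2^{-1})^{1/2}.
$$

The prior $\Pi_\pm$ marks the indices $l\le m$ independently. For each $j\le m$ and $r\le k$, index $l$ receives the mark $(j,r)$ with probability $(\epsilon_r)_\pm$, the positive or negative part of $\epsilon_r$. With the remaining probability, which tends to one, it receives no mark.

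Given the marks, a subject in group $g$ has scores $U_1,\dots,U_m,V_1,\dots,V_m$, where
$$
V_l=\begin{cases}\varepsilon_l+x_rc\,\beta_gU_j,&l\text{ has mark }(j,r),\\ \varepsilon_l,&l\text{ has no mark.}\end{cases}
$$
All $U_j$ and $\varepsilon_l$ are independent standard normal variables. If $q$ is odd, we add one independent standard normal score.

*Step 2: the power under each prior.* The probability that two marks share the same $j$ is at most $m^3\bar\epsilon^{\,2}\to0$. Outside this event, both covariance matrices have blocks of size at most two and are within $O(c/\sqrt n)$ of the identity. By (S.4), all off-diagonal entries of $R$ are $O(c/\sqrt n)=o\{(\log d)^{-2}\}$.

A mark $(j,r)$ at $l$ affects only two standardized differences. The entry $(U_j,V_l)$ has $\mu_a=x_rc\{1+O(c^2/n)\}=x_rc+o(1/c)$. The entry $(V_l,V_l)$ has $\mu_a=O(c^2/\sqrt n)=o(1/c)$. For large $n$, the law thus belongs to $\mathcal P_n(1/2+\delta,\rho,0)\subset\mathcal P_n(1/2+\delta,\rho,\gamma)$.

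Let $M_r$ be the number of marks with second coordinate $r$. Then
$$
\Lambda=\Lambda_0+o(1)+\{1+o(1)\}\sum_rM_r\bar\Phi((1-x_r)c).
$$
The variable $M_r$ is binomial, and $M_r\bar\Phi((1-x_r)c)$ has mean $(w_r)_\pm$ and variance tending to zero. Condition (2.3) holds when $\gamma=0$, so Lemma 4 shows that, in $\Pi_\pm$-probability,
$$
\pi(P)\to\pi_\pm:=1-(1-\alpha)\exp\Big\{-\sum_r(w_r)_\pm\Big\}.
$$
By Lemma 6,
$$
\pi_+-\pi_-\ge(1-\alpha)e^{-\kappa}\sum_rw_r\ge(1-\alpha)e^{-\kappa}\kappa\psi(\delta)/5. \tag{S.6}
$$

*Step 3: the distance between the mixtures.* Let $P_\pm$ be the marginal laws of the data under the two priors. The $U$ scores have the same distribution under both, and we condition on them. Number the subjects $1,\dots,n$, let $g(i)$ be the group of subject $i$, and put $\mathbf u_j=(\beta_{g(i)}U_{ij})_{i\le n}$. By (S.2), with probability tending to one,
$$
\max_{j,j'}\big|\langle\mathbf u_j,\mathbf u_{j'}\rangle-1\{j=j'\}\big|\le\ell^{-2}=o(c^{-2}). \tag{S.7}
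$$
All estimates below are uniform on this event.

The $m$ columns $(V_{il})_{i\le n}$ are conditionally i.i.d. Their density with respect to $N(0,I_n)$ is
$$
f_\pm=1+\sum_{j,r}(\epsilon_r)_\pm(F_{jr}-1),\qquad F_{jr}(\mathbf v)=\exp\Big\{x_rc\langle\mathbf u_j,\mathbf v\rangle-\tfrac12x_r^2c^2\|\mathbf u_j\|^2\Big\}.
$$
Let $E_0$ denote expectation for $\mathbf v\sim N(0,I_n)$, and put $D_j=\langle\mathbf u_j,\mathbf v\rangle/\|\mathbf u_j\|$. Write $f_+-f_-=A+B$, where
$$
A=\sum_jA_j-m\sum_r\epsilon_r,\qquad A_j=\sum_r\epsilon_rF_{jr}1\{D_j\le c\},\qquad B=\sum_{j,r}\epsilon_rF_{jr}1\{D_j>c\}.
$$
For large $n$, we have $f_\pm\ge1-m\bar\epsilon\ge1/4$. Considering separately the cases $|A|\ge|B|$ and $|A|<|B|$ gives
$$
(f_+^{1/2}-f_-^{1/2})^2\le\min\{(A+B)^2,|A+B|\}\le4A^2+2|B|. \tag{S.8}
$$

For $B$, a Gaussian change of measure and (S.7) give
$$
mE_0|B|\le m\sum_{j,r}|\epsilon_r|\,\bar\Phi(c-x_rc\|\mathbf u_j\|)=\sum_r|w_r|+o(1)\le\kappa+o(1).
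$$

For $A$, we have $E_0|A_j|\le\bar\epsilon$. When $j\ne j'$,
$$
E_0F_{jr}F_{j'r'}=\exp\{x_rx_{r'}c^2\langle\mathbf u_j,\mathbf u_{j'}\rangle\}\le2,
$$
so $E_0|A_jA_{j'}|\le2\bar\epsilon^{\,2}$. By (S.5), it follows that $mE_0A^2=m\sum_jE_0A_j^2+o(1)$.

Since $x_r+x_{r'}>1$, (S.7) and Mills' ratio give
$$
\begin{aligned}
E_0\big[F_{jr}F_{jr'}1\{D_j\le c\}\big]
&=e^{x_rx_{r'}c^2\|\mathbf u_j\|^2}\,\bar\Phi\big((x_r+x_{r'})c\|\mathbf u_j\|-c\big)\\
&\sim\frac{(1-x_r)(1-x_{r'})}{x_r+x_{r'}-1}\cdot\frac{\bar\Phi((1-x_r)c)\,\bar\Phi((1-x_{r'})c)}{\bar\Phi(c)}.
\end{aligned}
$$
The exponential factors agree because $(x+x'-1)^2+1-(1-x)^2-(1-x')^2=2xx'$. Using (S.5) once more,
$$
mE_0A^2\to\frac4{\Lambda_0}\sum_{r,r'}\frac{w_rw_{r'}(1-x_r)(1-x_{r'})}{(r+r')h}
=\frac4{\Lambda_0}\int_0^\infty\Big\{\sum_rw_r\big(\tfrac12-rh\big)e^{-rht}\Big\}^2dt.
$$
By Lemma 6 and the triangle inequality, the square root of the integral is at most $\kappa/2+\sum_r|w_r|(rh/2)^{1/2}\le\kappa$. Thus (S.8) yields
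$$
\limsup_{n\to\infty} mE_0(f_+^{1/2}-f_-^{1/2})^2\le16\kappa^2/\Lambda_0+2\kappa<1/4.
$$
Squared Hellinger distance is subadditive over products, and total variation is at most the Hellinger distance. Integrating over $U$ gives $\operatorname{TV}(P_+,P_-)\le1/2+o(1)$.

*Step 4: conclusion.* Both priors give probability $1-o(1)$ to the stated subclass, and the loss is bounded by one. The maximal risk is therefore at least the average of the two prior risks, minus $o(1)$. By Step 2 and (S.3), this is at least $(\pi_+-\pi_-)/4-o(1)$. In view of (S.6), we may take $C'_\alpha=(1-\alpha)\kappa e^{-\kappa}/20$. $\square$

**Proof of Theorem 3.** Choose $\gamma'$ with $(1-\tau)^2<\gamma'<\gamma$. Then choose $\rho'\in(0,\rho]$ so small that, with $r=\rho'/2$ and $x^*=1-\{(1-\rho')\gamma'\}^{1/2}$,
$$
\gamma'<\frac{1-\rho'}{1+\rho'},\qquad x^*<\tau,\qquad (1+r)x^*+\sqrt{\gamma'}<\sqrt2. \tag{S.9}
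$$

*Step 1: a weak common factor.* Start from independent standard normal scores. For each subject in group $g$, add one independent $N(0,r_g)$ factor to all of the first $b=\lfloor d^{\gamma'/2}\rfloor$ scores, which we call the block. For $0\le t\le c$, take
$$
r_2=r,\qquad r_1=r+t\{(1+r)^2+r^2\}^{1/2}(n_1^{-1}+n_2^{-1})^{1/2}.
$$
By (S.4), each row of $R$ has at most $b^2\le d^{\gamma'}$ nonzero off-diagonal entries. For large $n$, these are at most $\max_g2r_g/(1+r_g)\le\rho'$ in absolute value. Hence (A5) holds with $(\rho',\gamma')$, and so with $(\rho,\gamma)$.

Let $\mathcal I$ be the set of off-diagonal covariance entries within the block. For $a\in\mathcal I$, we have $\mu_a=t+o(1)$. The $b$ diagonal entries in the block have
$$
0\le\mu_a=\frac{t\{(1+r)^2+r^2\}^{1/2}}{\sqrt2\,(1+r)}+o(1)\le t\min\Big(1,\frac{1+r}{\sqrt2}\Big)+o(1).
$$
All other entries have $\mu_a=0$.

Let $e(t)=E\max_{a\in\mathcal I}Z_a$ in the model with parameter $t$. Since $\log|\mathcal I|\sim\gamma'\log d$, comparison with independent normal variables by the Sudakov–Fernique inequality gives
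$$
\{1-x^*-o(1)\}c\le e(0)\le\{\sqrt{\gamma'}+o(1)\}c.
$$
The variances of the increments $Z_a-Z_{a'}$ change with $t$ by at most $\Delta=O(c/\sqrt n)$. Adding independent $N(0,\Delta/2)$ variables to either vector and applying the same inequality gives
$$
|e(t)-e(0)|\le(\Delta\log d)^{1/2}=o(1).
$$

Fix $H>0$ with $3e^{-H^2/2}\le(1-\alpha)/2$, and let $P_\pm$ be the laws with parameters $t_\pm=c-e(0)\pm H$. For large $n$, we have $0<t_\pm\le\{x^*+o(1)\}c$. Both laws therefore belong to $\mathcal P_n(\tau,\rho,\gamma)$.

*Step 2: the powers differ.* By Lemmas 1 and 3 and the first inequality in (S.9), there is a sequence $\epsilon_n=o(1/c)$ such that, under either law,
$$
P\big(\max_a|\mu_a+Z_a|>c+\epsilon_n\big)-o(1)\le\pi(P)\le P\big(\max_a|\mu_a+Z_a|>c-\epsilon_n\big)+o(1).
$$
Gaussian concentration of $\max_{a\in\mathcal I}Z_a$ about its mean gives $\pi(P_+)\ge1-e^{-H^2/2}-o(1)$.

Under $P_-$, we bound the probability of exceeding $c-\epsilon_n$ for three sets of entries.

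- For $\mathcal I$, concentration of $\max_{a\in\mathcal I}(\pm Z_a)$ gives the bound $2e^{-H^2/2}+o(1)$.
- Over the $b$ diagonal entries in the block, the maximum is at most $\{(1+r)x^*+\sqrt{\gamma'}+o_P(1)\}c/\sqrt2$. By (S.9), the probability is $o(1)$.
- For the remaining entries, the probability is at most $P(\max_a|Z_a|>c-\epsilon_n)$. This tends to $\alpha$ by Lemma 2 with zero means and $\tau=0$.

It follows that $\pi(P_+)-\pi(P_-)\ge(1-\alpha)/2-o(1)$.

*Step 3: the laws cannot be separated.* The data are a fixed function of the factors and the noise. Only the $n_1$ factors of the first group have different distributions under $P_+$ and $P_-$, and the ratio of their variances is $1+O(n^{-1/2})$. The Kullback–Leibler divergence is therefore $\operatorname{KL}(P_+,P_-)=O(1)$. The inequality $1-\operatorname{TV}\ge e^{-\operatorname{KL}}/2$ (Tsybakov, 2009, Lemma 2.6) and (S.3) complete the proof. $\square$

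## References

Beran, R. (1986). Simulated power functions. *The Annals of Statistics 14*, 151–173.

Cai, T., W. Liu, and Y. Xia (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *Journal of the American Statistical Association 108*, 265–277.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics 39*, 1012–1041.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability 45*, 2309–2352.

Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics 32*, 962–994.

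Faridani, S. (2026). Testing for underpowered literatures. arXiv:2406.13122, version of June 2026.

Good, I. J. and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika 43*, 45–63.

Hoenig, J. M. and D. M. Heisey (2001). The abuse of power: The pervasive fallacy of power calculations for data analysis. *The American Statistician 55*, 19–24.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics 6*, 47–69.

Leadbetter, M. R., G. Lindgren, and H. Rootzén (1983). *Extremes and Related Properties of Random Sequences and Processes*. New York: Springer.

Li, X. and W. Fithian (2020). Optimality of the max test for detecting sparse signals with Gaussian or heavier tail. arXiv:2006.12489.

Rudin, W. (1987). *Real and Complex Analysis* (3rd ed.). New York: McGraw-Hill.

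Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Wang, P. (2026). Two-sample Behrens–Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics 47*, 857–883.

Xue, K., L. Xue, and R. Zhang (to appear). Inference on two-sample covariance difference for large-scale functional data. *Statistica Sinica*, doi:10.5705/ss.202025.0295.

Xue, K. and F. Yao (2020). Distribution and correlation-free two-sample test of high-dimensional means. *The Annals of Statistics 48*, 1304–1328.
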